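# A One-Count Proof of Descartes' Rule of Signs for Radial Basis Function Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strong rule of signs for radial basis function (RBF) neural networks says that, for a univariate Gaussian network with zero bias and uniform widths, the number of sign changes in the output weights minus the number of real zeros is even and nonnegative. The usual proofs obtain nonnegativity from Rolle's theorem and evenness from a second argument. We obtain both from one count, without Rolle's theorem, by writing the difference as a sum of local terms that are each even and nonnegative. The ingredients are classical, and the simplification consists in needing fewer of them. The rules for nonzero bias and for uniform centers follow as well.

## 1 Introduction

Descartes' rule of signs compares the number $z$ of positive zeros of a real polynomial with the number $s$ of sign changes among its coefficients. It makes two assertions: $z\le s$, and $s-z$ is even. Schmitt (2002, Theorem 1) proved both for the real zeros and the output weights of a Gaussian RBF network with zero bias and uniform widths, and called the result the strong RBF rule of signs. Up to a positive factor, such a network computes a sum of exponentials, so the rule is equivalent to the extension of Descartes' rule to real exponents by Laguerre (1883). A new proof must therefore be measured against the proofs of that extension, and cannot simply quote it.

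The shortest proofs known to us are of two kinds. The first removes one sign change at a time and applies Rolle's theorem. It goes back to de Gua and was found again by Laguerre (1883) and Komornik (2006); see Bensimhoun (2013) for the history. Schmitt follows this route and then proves evenness separately. The second kind removes the lowest term by differentiation. Rolle's theorem then gives a bound that may be too large by one, and the gap is closed by a parity argument (Wang, 2004) or by the mean value theorem (Anari, 2026, Lemma 3). Algebraic proofs that split off a linear factor (e.g., Arthan, 2007) are specific to polynomials.

We also remove one term at a time, but we look at the quotient of two consecutive functions. At each point, we add the order of this quotient to the direction in which its sign changes. The result is always even and nonnegative. The orders add up to $-z$ and the directions add up to $s$, which proves the rule. The details are given in Section 2, together with the other RBF rules of signs.

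The objects in this count are not new. Up to positive factors and a change of variable, our functions form the sequence used in the generalized Budan–Fourier theorem of Coste et al. (2005), which is known to imply Laguerre's rule (see Bihan, 2026, Examples 2.2 and 3.8). Our local term is a way of writing Fourier's count of the "extra" zeros of a derivative (see Farmer, 2020). Adding signed jumps is the device behind the Cauchy index, and Rolle inequalities with boundary terms like ours appear in Novikov and Yakovenko (2023). None of these results is assumed. Our contribution is the short, self-contained arrangement, and Section 3 states what it saves and what it does not.

## 2 Rules of Signs from a Single Count

All networks have one input node and Gaussian hidden units.

**Definition 1.** *An RBF neural network with $k$ hidden units computes a function*

$$f(x)=w_0+\sum_{i=1}^k w_i\exp\left(-\frac{(x-c_i)^2}{\sigma_i^2}\right),\qquad x\in\mathbb R,$$

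*with real bias $w_0$, output weights $w_i$, centers $c_i$, and widths $\sigma_i>0$. The widths, or the centers, are called uniform if they all coincide.*

**Definition 2.** *The number of sign changes of a finite real sequence is the number of adjacent pairs with negative product after all zero entries have been deleted. For a real analytic function $g$ on $\mathbb R$, we write $Z(g)$ for its number of real zeros, counted with multiplicity.*

### 2.1 Uniform Widths

We begin with the count. It uses the intermediate value theorem and the fact that a nonzero analytic function is, near any point $a$, a power of $x-a$ times a nonvanishing analytic function.

**Lemma 1.** *Let $g$ and $\beta$ be real analytic on $\mathbb R$, let $\alpha>0$ be a constant, and put $h=\alpha g'+\beta g$. Suppose that neither $g$ nor $h$ vanishes for large $|x|$, and let $\varepsilon_\pm\in\{-1,1\}$ be the sign of $h/g$ near $\pm\infty$. Then*

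$$Z(h)-Z(g)+\frac{\varepsilon_+-\varepsilon_-}{2}$$

*is even and nonnegative.*

*Proof.* The zeros of the analytic function $gh$ lie in a bounded interval, so there are finitely many. At each such zero $a$, let $n(a)$ be the order of $h/g$, that is, the multiplicity of $a$ in $h$ minus its multiplicity in $g$. Let $\delta(a)$ be $1$ if $h/g$ passes from negative to positive at $a$, $-1$ if it passes from positive to negative, and $0$ if it keeps its sign. Since $h/g$ can change sign nowhere else, the displayed number equals

$$\sum_a\bigl(n(a)+\delta(a)\bigr).$$

Each term is even, because the sign changes exactly when the order is odd. If $g(a)\ne0$, then $n(a)\ge0$, so the term is at least $-1$ and, being even, at least $0$. If $a$ is a zero of $g$ of multiplicity $m$, then

$$\frac{h(x)}{g(x)}=\frac{\alpha m}{x-a}+O(1)\qquad(x\to a),$$

so the term is $-1+1=0$. □

The main theorem follows by summation.

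**Theorem 2 (Strong RBF Rule of Signs; Schmitt, 2002).** *Let $f\not\equiv0$ be computed by an RBF neural network with zero bias, uniform width $\sigma$, and centers $c_1<\cdots<c_k$. Let $s$ be the number of sign changes of $w_1,\dots,w_k$. Then $s-Z(f)$ is even and nonnegative.*

*Proof.* Deleting units with weight zero, we may assume that all $w_i\neq0$. Write $G_i(x)=\exp(-(x-c_i)^2/\sigma^2)$ and define

$$f_j=\sum_{i=j}^k w_i\,(c_i-c_1)\cdots(c_i-c_{j-1})\,G_i,\qquad j=1,\dots,k.$$

Thus $f_1=f$, and $f_k$ has no zeros. The identity

$$\tfrac{\sigma^2}{2}G_i'+(x-c_j)G_i=(c_i-c_j)G_i\tag{1}$$

gives $f_{j+1}=\frac{\sigma^2}{2}f_j'+(x-c_j)f_j$.

The quotient $G_l/G_i$ is a positive multiple of $\exp(2(c_l-c_i)x/\sigma^2)$. Hence the first term of $f_j$ dominates near $-\infty$ and the last term dominates near $+\infty$. These terms have the signs of $w_j$ and $w_k$, respectively. Consequently, $f_{j+1}/f_j$ has the sign of $w_jw_{j+1}$ near $-\infty$ and is positive near $+\infty$. By Lemma 1, the number

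$$Z(f_{j+1})-Z(f_j)+\begin{cases}1&\text{if }w_jw_{j+1}<0,\\0&\text{otherwise}\end{cases}$$

is even and nonnegative for $1\le j<k$. The sum of these numbers is $s-Z(f)$. □

Theorem 2 makes explicit three conventions that the original statement leaves implicit and cannot do without. First, $f$ must not vanish identically. Second, multiplicities must be counted: the function $e^{-x^2}(e^x-1)^2$ is computed with centers $0,1/2,1$ and two sign changes, but it vanishes only at $0$. Third, units with the same center must be merged, as is done at the start of Schmitt's proof. Otherwise $e^{-x^2}-2e^{-x^2}$ would have one sign change and no zero.

The inequality $Z(f)\le s$ does hold for unmerged centers $c_1\le\cdots\le c_k$. Indeed, a nonzero sum of weights has the sign of one of its terms. The nonzero signs after merging therefore form a subsequence of the original signs, and merging cannot increase $s$.

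For networks with a bias, we use the same sequence of functions as Schmitt (2002, Theorem 3), with Lemma 1 in place of Rolle's theorem.

**Corollary 3 (Weak RBF Rule of Signs).** *Let $p$ be a nonzero real polynomial of degree $l$, and let $g$ be computed by an RBF neural network with zero bias, $k$ hidden units, and uniform width $\sigma$. Then $Z(p+g)\le l+2k$. In particular, a network with nonzero bias and $k$ hidden units of uniform width computes a function with at most $2k$ zeros.*

*Proof.* Put $F_0=p+g$ and $F_j=\frac{\sigma^2}{2}F_{j-1}'+(x-c_j)F_{j-1}$ for $1\le j\le k$. By (1), $F_j$ is a polynomial of degree $l+j$ plus a linear combination of $G_{j+1},\dots,G_k$. Since the Gaussians tend to zero at $\pm\infty$, no $F_j$ vanishes for large $|x|$. Lemma 1 gives $Z(F_{j-1})\le Z(F_j)+1$, and so $Z(F_0)\le Z(F_k)+k\le l+2k$. □

### 2.2 Uniform Centers

The rule for uniform centers follows from Theorem 2 by a substitution. The bias acts as a unit of infinite width and must be placed next to the widest unit.

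**Corollary 4 (RBF Rule of Signs for Uniform Centers).** *Let $f\not\equiv0$ be computed by an RBF neural network with uniform center $c$ and widths $\sigma_1\le\cdots\le\sigma_k$. Let $s$ be the number of sign changes of $w_1,\dots,w_k,w_0$. Then $Z(f)\le2s$.*

*Proof.* We have $f(x)=g((x-c)^2)$, where $g(y)=\sum_{i=0}^k w_ie^{\lambda_iy}$ with $\lambda_0=0$ and $\lambda_i=-\sigma_i^{-2}$ for $i\ge1$. Note that $\lambda_1\le\cdots\le\lambda_k<\lambda_0$ and

$$e^{-y^2}g(y)=\sum_{i=0}^k w_ie^{\lambda_i^2/4}\,e^{-(y-\lambda_i/2)^2}.$$

Theorem 2 and the remark on merging give $Z(g)\le s$. A zero of $g$ of multiplicity $m$ contributes $2m$ to $Z(f)$ if it is nonnegative, and nothing otherwise. □

Theorem 5 of Schmitt (2002) uses the order $w_0,w_1,\dots,w_k$ with increasing widths, and this order needs the correction made above. For example, $1+4e^{-4x^2}-4e^{-x^2}$ has one sign change in that order. Yet it is positive at $0$, negative where $e^{-x^2}=1/2$, and positive near $\pm\infty$, so it has at least four zeros. The dimension bounds that Schmitt derives from this rule use only $Z(f)\le2k$ and are unaffected.

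## 3 Comparison with Earlier Proofs

The entire proof of the strong rule consists of Lemma 1 and the proof of Theorem 2. Like the proofs of Schmitt and Wang, it uses a differentiation identity, the dominant terms at the two ends, the local form of a function at a zero, and the intermediate value theorem. The table lists the further steps that those proofs need for the full statement.

| Step | de Gua–Laguerre route, as in Schmitt (2002) | Wang (2004) | Section 2.1 |
|---|---|---|---|
| Apply Rolle's theorem, with multiplicities | yes | yes | no |
| Select a sign change and check that only this one disappears | yes | no | no |
| Determine the parity of $z$ on its own | yes | yes | no |
| Determine the parity of $s$ on its own | yes | yes | no |
| Improve a bound that is too large by one | no | yes | no |

In place of these steps we have the check that $n(a)+\delta(a)$ is even and nonnegative. The Budan–Fourier route also yields both assertions together, but through a more general theorem about the sign changes of the whole sequence $f_1(x),\dots,f_k(x)$. Our proof can be read as that route reduced to one adjacent pair at a time. Points where several members of the sequence vanish then need no special treatment.

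We claim that the proof is simpler in this sense only: it needs fewer separate arguments when everything is written out. The margin is modest, since the classical proofs are already short. For a reader who takes Rolle's theorem with multiplicities for granted and wants only the inequality, the de Gua–Laguerre proof is at least as short as ours.

## 4 Conclusion

We have derived both assertions of the strong RBF rule of signs from one local observation about the quotient of two functions. The rules for nonzero bias and for uniform centers follow in a few lines each, the latter with a corrected position of the bias. The argument depends on identity (1), in which a single first-order operator multiplies every hidden unit by a constant. This fails when the widths differ, so the method does not settle Schmitt's question about a rule of signs for networks with both nonuniform widths and nonuniform centers.
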